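# The Capacity of Feature-Space Attacks against Random-Walk-based Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-walk-based anomaly detection (RWAD) builds a proximity graph from feature vectors and flags the nodes of low PageRank. Changing one feature vector can rewire arbitrarily many edges of this graph. We ask how many anomalies $K$ such attack nodes can hide. For cosine similarity on the $d$-sphere, with angular threshold $\theta$ and restart rate $\alpha$, the worst-case answer is, up to rounding, $(K/\alpha)\,\Theta(L)^{d/2}$. Here $L=\min\{t,\sqrt{td},1/\theta\}$, $t=\alpha^{-1}\min\{d,\ln(K/\alpha)\}$, and the implied constants are absolute. The answer does not depend on the size of the dataset. In fixed dimension and for small $\theta$, it has order $K\alpha^{-1-d/4}$, whereas $K$ edge edits hide only $O(K/\alpha)$ anomalies. In high dimension it is superlinear in $K$, so attack nodes gain from colluding. We also obtain a robustness certificate that depends only on the honest data, and the order of the largest PageRank in a proximity graph.

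**Index Terms.** Anomaly detection; PageRank; Proximity graph; Poisoning attack; Certified robustness.

## I. Introduction

A standard way to find outliers in feature data is to join similar records by edges, run a random walk with restarts, and report the records that the walk seldom visits [2]. Such detectors are applied to problems like intrusion detection, where an adversary supplies some of the records.

Lai et al. [1] identified two ways to attack them. A *graph-space* attacker edits edges. A *feature-space* attacker changes the features of a few attack nodes, so that the rebuilt graph clears a separate set of targets. They proved hardness results and gave heuristics that succeed in experiments.

Their budgets are measured in different units, edges in one space and nodes in the other. One moved node may acquire an edge to every other node, and the center of a star holds a constant fraction of all PageRank. It is therefore unclear whether a node budget restricts the attacker at all. This raises our question: *how many anomalies can $K$ attack nodes hide?*

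We count an anomaly as hidden if its connectivity score rises from at most half of the detection cutoff to at least the cutoff. Put

$$\sigma=\min\{d,\ln(K/\alpha)\},\qquad t=\sigma/\alpha,\qquad L=\min\{t,\sqrt{td},1/\theta\}.\tag{1}$$

We prove that the largest possible number $H$ of hidden anomalies satisfies

$$\Big\lfloor \frac K\alpha\,(cL)^{d/2}\Big\rfloor\ \le\ H\ \le\ \frac K\alpha\,(CL)^{d/2}\tag{2}$$

for absolute constants $c,C>0$. Informally, an attack node can collect walkers from about $L$ hops away. That region has room for about $L^d$ mutually dissimilar records, and reversibility of the walk limits the gain to the square root of this number.

Our contributions are the following.

- We bound the damage of every feature-space attack by a quantity that depends only on the honest data, and we control this quantity by their intrinsic dimension.
- We construct matching datasets and attacks, uniformly in all four parameters.
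- We show that an attack node can be worth $\Omega_d(\alpha^{-d/4})$ edge edits, and that collusion can raise the power of each attack node from $2^{O(d)}$ to $\Theta(d)^{d/2}$.
- We show that the largest PageRank in a proximity graph is $\Theta(\min\{d/\sqrt\alpha,1/\theta\})^{d/2}$ times the average.

**Road Map:** Related works (II) ⇒ Target model (III) ⇒ Problem statements (IV) ⇒ Upper bounds (V) ⇒ Graph-space attacks (VI) ⇒ Matching feature-space attacks (VII) ⇒ Consequences (VIII) ⇒ Conclusion (IX).

## II. Related Works

### A. Random walks on proximity graphs

Henning, van der Hofstad and Litvak [3] showed that normalized PageRank in an undirected graph is at most the degree, which here can be as large as the dataset. Yuan, Calder and Osting [4] proved a continuum limit and stability estimates for independent samples from a smooth positive density. We allow arbitrary data.

The closest distribution-free result is due to Aldaz [5] and is related to Stone's lemma [6]. It identifies the worst-case $L^1$ norm of *one* ball-averaging step with a kissing-type number. Iterating it gives a bound exponential in the number of steps, and the resulting PageRank series diverges at the usual restart rates.

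The exponent $d/4$ also occurs in upper bounds on the $L^\infty$ growth of Schrödinger semigroups, due to Ouhabaz [7] and Vogt [8]. Our Lemma 2 adapts their weighted $L^2$ approach, in the resolvent form of Combes and Thomas [9].

### B. Adversarial attacks on PageRank

Ng, Zheng and Jordan [10] bounded the change in PageRank by $2/\alpha$ times the total PageRank of the nodes whose outgoing links change. Moving one point changes the links of all its neighbors, so this bound can be trivial here. Bojchevski and Günnemann [11] certified PageRank-based classifiers against edge perturbations of a given graph. Kloft and Laskov [12] showed that high dimension helps in poisoning centroid-based detectors. To our knowledge, the capacity in (2) has not been determined before.

## III. Random-Walk-based Anomaly Detection

### A. Target model

We use the *ProxGraphRW* model of [1] with cosine similarity. Nonzero features in $\mathbb R^{d+1}$, $d\ge1$, are identified with points of the sphere $S^d$, and repetitions are allowed. The similarity threshold is $\epsilon=\cos\theta$. Throughout,

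$$0<\theta\le\pi/3,\qquad 0<\alpha\le1/4,\qquad \beta=1-\alpha\ge e^{-2\alpha}.$$

Let $w(x,y)=\cos\angle(x,y)$ if $\angle(x,y)<\theta$, and $w(x,y)=0$ otherwise. These weights form the matrix $W$. Every nonzero weight lies in $(1/2,1]$, and every node has a loop of weight $1$. Write $D(v)\ge1$ for the weighted degree, $D$ for the diagonal degree matrix, $P=D^{-1}W$ and $Q=(I-\beta P)^{-1}$.

The *score* vector is the row vector

$$r=\alpha\mathbf 1Q=\alpha\sum_{j\ge0}\beta^j\,\mathbf 1P^j .$$

This is PageRank scaled to have average $1$. With $n$ nodes, the anomaly score of [1] is $1-r(v)/n$. Thus a node is flagged when $r(v)$ is below a cutoff $\tau$.

### B. Basic properties

The degree vector is stationary and dominates $\mathbf 1$. Hence, as in [3],

$$(\mathbf 1P^j)(v)\le D(v),\qquad u(v):=r(v)/D(v)\le1.\tag{3}$$

The PageRank equation reads

$$r(v)=\alpha+\beta\sum_y w(v,y)u(y),\quad\text{that is,}\quad (D-\beta W)u=\alpha\mathbf 1.\tag{4}$$

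Since $(D-\beta W)^{-1}=QD^{-1}$ is nonnegative,

$$(D-\beta W)f\le\alpha\mathbf 1\ \Longrightarrow\ f\le u.\tag{5}$$

## IV. Problem Statements

### A. System and threat model

A dataset consists of a set $X$ of *honest* nodes, whose features cannot be changed, and a set $Z$ of $K\ge1$ attack nodes. The attacker knows the data and the detector, and may move the nodes of $Z$ anywhere. As in [1], the targets belong to $X$.

### B. Problem definition

Some margin is necessary, since an arbitrarily small perturbation can clear nodes that lie just below the cutoff.

**Definition 1 (Hiding capacity).** An attack *hides* $v\in X$ at cutoff $\tau>0$ if the score of $v$ is at most $\tau/2$ before the attack and at least $\tau$ after it. The *hiding capacity* $H=H(d,\theta,\alpha,K)$ is the supremum of the number of hidden nodes over all finite datasets, cutoffs and attacks.

## V. Capacity Analysis

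Table I collects our bounds.

**Table I. Number of anomalies that can be hidden.**

| Budget | Upper bound | Lower bound |
|---|---|---|
| $K$ nodes, given honest data $X$ | $72K(1+\Phi_\infty(X))$ (Eq. (7)) | |
| $K$ nodes, worst-case data | $(K/\alpha)(CL)^{d/2}$ (Thm. 2) | $\lfloor(K/\alpha)(cL)^{d/2}\rfloor$ (Thm. 4) |
| $E$ edges | $3E/\alpha$ (Thm. 3) | |

In this section, $D,P,Q,r$ refer to the graph on $X$ alone. For $z\in S^d$ and $T\in\mathbb N\cup\{\infty\}$, define

$$a_j(z)=\sum_{y\in X}(\mathbf 1P^j)(y)\frac{w(y,z)}{D(y)},\qquad \Phi_T(X)=\sup_{z\in S^d}\sum_{j<T}\beta^ja_j(z).$$

In particular, $\Phi_\infty(X)=\alpha^{-1}\sup_z\sum_yw(y,z)u(y)$.

**Theorem 1.** *Let $0<\delta\le1$ and $K\beta^T\le\delta\alpha/2$. Add $K$ nodes to $X$ at arbitrary positions, and let $r'$ be the new scores. Then at most $6K(1+\Phi_T(X))/\delta$ nodes $v\in X$ satisfy $|r'(v)-r(v)|\ge\delta r(v)$.*

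*Proof.* We first prove a counting form of the domination principle from potential theory.

**Lemma 1.** *For any stochastic matrix $P$, any row vector $\nu\ge0$ and any $\eta>0$, at most $\|\nu\|_1/(\alpha\eta)$ nodes satisfy $(\nu Q)(v)\ge\eta\,(\alpha\mathbf 1Q)(v)$.*

*Proof.* Let $U$ be the set of these nodes, and put $\varphi=(\nu-\alpha\eta\mathbf 1_U)Q$. On $U$ we have $\varphi\ge0$. Off $U$ we have $\varphi=\nu+\beta\varphi P\ge\beta\varphi P$. The negative part therefore satisfies $\varphi^-\le\beta\varphi^-P$ everywhere, and summing gives $\varphi^-=0$. Hence $0\le\alpha\sum_v\varphi(v)=\|\nu\|_1-\alpha\eta|U|$. ∎

Use primes for the graph on $X\cup Z$. For $y\in X$, let

$$\zeta(y)=\sum_{z\in Z}P'(y,z)\le\sum_{z\in Z}\frac{w(y,z)}{D(y)}.$$

The $X\times X$ block $P_0$ of $P'$ has rows $(1-\zeta(y))P(y,\cdot)$. Put $Q_0=(I-\beta P_0)^{-1}$, $r_0=\alpha\mathbf 1Q_0\le r$ and $\xi(y)=r_0(y)\zeta(y)$. Split $\xi=\xi_{\rm e}+\xi_{\rm l}$ according to the terms $j<T$ and $j\ge T$ of $r_0=\alpha\sum_j\beta^j\mathbf 1P_0^j$. By $P_0\le P$ and (3),

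$$\|\xi_{\rm e}\|_1\le\alpha K\Phi_T(X),\qquad \xi_{\rm l}\le K\beta^T\le\delta\alpha/2.$$

Start one walker at each node of $X\cup Z$, and stop it with probability $\alpha$ before each step. Then $r'(v)$ is the expected number of walkers that stop at $v$. Write $r'=r_0+r_{\rm e}+r_{\rm l}$, according to whether the walker never visits $Z$, first visits it at a time at most $T$, or first visits it later.

*Scores that decrease.* Since $r_0(I-\beta P)=\alpha\mathbf 1-\beta\xi P$, on $X$ we have

$$r-r'\le r-r_0=\beta\xi PQ\le\xi Q\le\xi_{\rm e}Q+\delta r/2.$$

By Lemma 1, at most $2K\Phi_T(X)/\delta$ nodes have $r-r'\ge\delta r$.

*Scores that increase.* The walkers counted by $r_{\rm l}$ take more than $T$ steps, so (3) gives $r_{\rm l}(z)\le\beta^TD'(z)$. Decomposing at the last visit to $Z$ gives $r_{\rm l}=\nu Q_0$ on $X$, where

$$\nu(y)=\beta\sum_{z\in Z}r_{\rm l}(z)P'(z,y)\le K\beta^T\le\delta\alpha/2.$$

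Thus $r_{\rm l}\le\delta r_0/2$ on $X$. Decomposing at the first visit to $Z$ gives $r_{\rm e}=\iota Q'$, where $\iota\ge0$ and

$$\|\iota\|_1=\alpha K+\beta\|\xi_{\rm e}\|_1\le\alpha K(1+\Phi_T(X)).$$

If $r'(v)\ge(1+\delta)r(v)$, then $r_0(v)\le r'(v)/(1+\delta)$, and so

$$r_{\rm e}(v)\ge r'(v)-(1+\delta/2)r_0(v)\ge\delta r'(v)/4.$$

Lemma 1, applied to $P'$, allows at most $4K(1+\Phi_T(X))/\delta$ such nodes. Adding the two counts proves the theorem. ∎

**Theorem 2.** *There is an absolute constant $C$ such that $H\le(K/\alpha)(CL)^{d/2}$.*

*Proof.* We bound $\Phi_T(X)$ by packing numbers. For real $k\ge0$, let $N(k)$ be the largest number of honest nodes that lie in one closed cap of radius $k\theta$ and are pairwise at angle at least $\theta$. Enlarging the radius of a cap by a factor $\lambda\ge1$ multiplies its volume by at most $\lambda^d$, by concavity of the sine. Comparing volumes gives

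$$N(k)\le\min\{2k+1,\,2\pi/\theta\}^d.$$

The Caro–Wei inequality states that every simple graph has an independent set of size at least $\sum_v1/(1+\deg v)$. We apply it to the subgraph induced by a cap. Since all edge weights exceed $1/2$,

$$\sum_{v:\ \angle(v,z)\le k\theta}\frac1{D(v)}\le2N(k).\tag{6}$$

Fix $z$, and put $A=D^{-1/2}WD^{-1/2}$, $h(v)=D(v)^{-1/2}$ and $g(v)=w(v,z)h(v)$. The matrix $A$ is symmetric and nonnegative, with $\|A\|_2=1$, and $a_j(z)=\langle h,A^jg\rangle$.

**Lemma 2.** *Suppose that $N(k)\le N_0(2k+1)^p$ for all $k\ge0$, where $p\ge1$ is an integer. Then*

$$\Phi_\infty(X)\le\frac{9N_0}{\alpha}\Big(\frac{3p}{\sqrt\alpha}\Big)^{p/2}.$$

*Proof.* Let $\gamma=\sqrt\alpha$, and let $F$ be the diagonal matrix with entries $e^{\gamma\angle(v,z)/\theta}$. Along an edge, $\ln F$ changes by at most $\gamma$. Pairing the terms $(v,y)$ and $(y,v)$ shows that, for $\varphi\ge0$,

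$$\langle\varphi,FAF^{-1}\varphi\rangle\le\cosh\gamma\,\langle\varphi,A\varphi\rangle\le\cosh\gamma\,\|\varphi\|_2^2 .$$

Also $\beta\cosh\gamma\le\beta e^{\alpha/2}\le1-\alpha/2$. The vector $\varphi=F(I-\beta A)^{-1}g\ge0$ solves $(I-\beta FAF^{-1})\varphi=Fg$. Taking the inner product with $\varphi$ gives $\|\varphi\|_2\le(2/\alpha)\|Fg\|_2$.

By (6), we have $\|Fg\|_2^2\le2e^{2\gamma}N_03^p$ and

$$\|F^{-1}h\|_2^2\le\int_0^\infty 2e^{-y}N\Big(\frac y{2\gamma}\Big)dy\le2N_0\gamma^{-p}\int_0^\infty e^{-y}(y+\gamma)^pdy\le2N_0e^\gamma\gamma^{-p}p!.$$

Finally, $\sum_j\beta^ja_j(z)=\langle F^{-1}h,\varphi\rangle$. The claim follows from Cauchy–Schwarz, $p!\le p^p$ and $4e^{3\gamma/2}<9$. ∎

Let $t_0=\alpha^{-1}\ln(K/\alpha)$ and $T=\lceil\alpha^{-1}\ln(12K/\alpha)\rceil\le3t_0$. Apply Theorem 1 with $\delta=1/6$ to the positions of $Z$ before and after the attack. An honest node that is exceptional in neither application changes its score by a factor less than $7/5$. The number of hidden nodes is therefore at most

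$$72K(1+\Phi_T(X)).\tag{7}$$

The vector $A^jg$ is supported within angle $(j+1)\theta$ of $z$. So (6) gives $a_j(z)\le2\sqrt{N(1)N(j+1)}$, and

$$\Phi_T(X)\le\frac2\alpha\big(3\min\{2T+1,\,2\pi/\theta\}\big)^{d/2}.\tag{8}$$

This suffices if $L=1/\theta$. Otherwise there are three cases.

- If $t_0\le d$, then $L=t_0$, and (8) again suffices.
- If $t_0\ge d/\alpha$, then $L=d/\sqrt\alpha$. We use Lemma 2 with $p=d$ and $N_0=1$.
- If $d<t_0<d/\alpha$, then $L=\sqrt{t_0d}$. The numbers $a_j(z)$ do not depend on the restart rate, so we may use Lemma 2 at the rate $\alpha'=d/(4t_0)\in[\alpha/4,1/4]$:

$$\Phi_T(X)\le(1-\alpha')^{-T}\sup_z\sum_j(1-\alpha')^ja_j(z)\le e^{3d/2}\,\frac{36}\alpha\,(6L)^{d/2}.$$

Since $L\ge3/\pi$, the remaining constants in (7) can be absorbed into $C$. ∎

**Remark (detection by rank).** The upper bound also holds when a fixed number of lowest-scoring nodes is flagged. Suppose that the flagged nodes initially score at most $\tau/2$ and all others at least $\tau$. Pair each node that leaves the flagged set with one that enters it. Since $(7/5)^2<2$, each pair contains an attack node or one of the exceptional nodes counted in (7).

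## VI. Graph-Space Attacks

For comparison, we bound the effect of editing edges directly.

**Theorem 3.** *Changing the weights of $E$ pairs of distinct nodes to arbitrary values in $[0,1]$ hides at most $3E/\alpha$ nodes.*

*Proof.* Use primes for the edited graph. By (4),

$$(D-\beta W)(u'-u)=\beta(W'-W)u'-(D'-D)u'.$$

By (3), each edit contributes at most $1$ in absolute value at each of its two endpoints. The positive part $\nu$ of the right-hand side thus has $\|\nu\|_1\le2E$. Transposing gives $D(v)(u'(v)-u(v))\le(\nu Q)(v)$. Away from the at most $2E$ endpoints, the left-hand side equals $r'(v)-r(v)$. By Lemma 1, at most $2E+2E/\alpha\le3E/\alpha$ scores double. ∎

## VII. Matching Feature-Space Attacks

### A. Motivation

We arrange the honest data as a *funnel*: a tree whose locations carry more records the closer they are to the root. Walkers drift inward and accumulate in a reservoir. The attack nodes then connect the reservoir to the targets. The tree must fill all $d$ dimensions without creating extra edges, and it must not lose a constant factor at each level.

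### B. Construction of the tree

**Lemma 3.** *There is an absolute constant $C_1\ge3$ with the following property. For integers $d,\ell\ge1$ and $1\le J\le d$, there is a rooted tree of depth $R$, with $\ell<R\le C_1J\ell$, in which every vertex of level $k<R$ has the same number $b_k\ge1$ of children.*

*The vertices are points of $\mathbb R^d$. The root is $0$, and level $k$ has last coordinate $0.55k$. Adjacent vertices are less than $0.98$ apart, and all other pairs are more than $1.03$ apart.*

*The numbers defined by $\mu_R=\mu_{R-1}=1$ and $\mu_{k-1}=b_k\mu_{k+1}$ satisfy:*

- *(a) $\mu_0=\mu_1\ge(J\ell)^{(d-1)/2}$;*
- *(b) $\mu_k\le2\mu_{k-1}$;*
- *(c) $\mu_k\ge\frac12e^{(R-k)/(C_1\ell)}$;*
- *(d) on the levels $k\ge R-\ell$, there is no branching and $\mu_k=1$.*

*Proof.* For $d=1$, take a path with $R=\ell+1$. Now let $p=d-1\ge1$. All implied constants below are absolute.

Call a set *$x$-separated* if its points are pairwise at distance at least $x$. A *move* replaces a $1.3$-separated set $Y\subset\mathbb R^p$ by a $1.3$-separated set of children, equally many for each point. Each child must be within distance $1$ of its parent, and at distance at least $1.1$ from the other points of $Y$.

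Given a sequence of moves starting from $\{0\}$, place each point $y$ of generation $k$ at $(0.8y,0.55k)$. Adjacent vertices are then at most $\sqrt{0.8^2+0.55^2}<0.98$ apart. All other distances are at least $\min\{1.04,\sqrt{0.88^2+0.55^2},1.1\}>1.03$. We build the sequence from three operations.

*Sliding.* Suppose that the points move linearly, travel at most $x$, and stay $1.3$-separated. Steps of length at most $0.2$ realize this motion in $\lceil5x\rceil$ moves without branching. An *idle* move leaves all points fixed.

*Branching.* For $p\ge2$, take two orthogonal subspaces of dimension $\lfloor p/2\rfloor$. Choose $1.3$-separated unit vectors $e_1,\dots,e_{b^*}$ in the first and $e'_1,\dots,e'_{b^*}$ in the second, with

$$\max\{2,2^{c_0p}\}\le b^*\le2^p$$

for an absolute $c_0>0$. The normalized $\pm1$ words of a binary code of relative distance $0.43$ serve, and the Gilbert–Varshamov bound provides exponentially many. For $p=1$, put $b^*=2$.

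Given a $10$-separated set and $2\le b\le b^*$, apply to each point $y$ the steps

$$y\to y+e_i\to y+e_i+e'_j\quad(i,j\le b)\qquad\text{if }p\ge2,$$

$$y\to y\pm1\to y\pm2\to y\pm3\to(y\pm3)\pm1\qquad\text{if }p=1.$$

In the second line only the first and last steps branch. Every step is a move, and the number of points is multiplied by $b^2$.

*A round with factor $b$.* Let $Y,Y'$ be $10$-separated subsets of the ball of radius $\rho\ge1$ about $0$, with $|Y'|=b^2|Y|$. Branch $Y$, and dilate the result by $2$ by sliding. The set is now $2.6$-separated. Match it to $Y'$ so as to minimize the sum of squared distances, and slide along this matching.

Such a matching avoids collisions, a fact also used in multi-robot planning [13]. Indeed, optimality under exchanging two partners gives $\langle y_1-y_2,y_1'-y_2'\rangle\ge0$. At time $\lambda\in[0,1]$, the squared distance between two points is therefore at least $2.6^2(1-\lambda)^2+10^2\lambda^2>1.3^2$. The whole round takes $O(\rho)$ moves and stays within radius $10\rho$.

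A maximal $10$-separated subset of a ball of radius $\rho$ has at least $(\rho/10)^p$ points. Starting from $\{0\}$, we can thus run successive rounds with factor $b$ so that the $i$th has $\rho=10b^{2i/p}$.

The tree is built in two phases.

1. Make one idle move. Then run $j$ rounds with factor $b^*$, where $j\ge0$ is least with $(b^*)^{2j/p}\ge J\ell$. Finally, dilate by $400$. The radii grow geometrically, with ratio in $[2^{2c_0},4]$, so this phase takes $O(J\ell)$ moves.
2. Around every resulting point, run the same $J$ rounds with factor $2$, each followed by $\ell$ idle moves. Since $J\le2p$, these rounds have $\rho\le160$ and take $O(1)$ moves each. The copies stay within $1600$ of centers that are at least $4000$ apart, so they do not interfere.

The depth is $O(J\ell)$, and (d) holds. Between rounds, $\mu$ is constant. Suppose that a round first branches at level $k$ and that $\mu=x$ after it. Then the values from level $k-1$ onward are

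$$(bx,bx,x,x,\dots)\ \text{ if }p\ge2,\qquad(2x,2x,x,2x,x,x,\dots)\ \text{ if }p=1.$$

This gives (b). It also gives $\mu_0=\mu_1=(b^*)^j2^J$, and hence (a). Finally, suppose that exactly $i$ rounds of the second phase start at level $k$ or later. Then $\mu_k\ge2^i$ and $R-k=O((i+1)\ell)$, which gives (c) for large $C_1$. ∎

### C. The attack

**Theorem 4.** *There are absolute constants $c,L_0>0$ such that $H\ge\lfloor(K/\alpha)(cL)^{d/2}\rfloor$. If $L\ge L_0$, then at least $(K/\alpha)(cL)^{d/2}$ nodes can be hidden at any prescribed cutoff $\tau\in(2\alpha,2]$.*

*Proof.* We first describe the targets. We then treat large $L$ with a funnel and bounded $L$ without one.

**Step 1: The targets.** Along a great circle, let site $i$ be at signed angle $-0.55\,i\theta$ from a base point. Place:

- a reservoir of $m$ honest nodes at site 1;
- $M$ targets at site 3;
- $n_B$ honest buffer nodes at site 4, and $n_S$ honest sink nodes at site 5;
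- the $K$ attack nodes at site 7.

Only equal or consecutive sites are joined, and consecutive sites have weight $w=\cos(0.55\theta)>0.8$. The attack moves all of $Z$ to site 2. Nodes at one site have equal scores by symmetry.

Put $\chi=1-\beta M/(M+wn_B)\ge\alpha$. Before the attack, (4) gives

$$\chi\, r(\text{target})=\alpha+\beta wn_B\,u(\text{buffer}).$$

In any dataset we have $r\le\alpha(1+\Phi_\infty)$, which Lemma 2 bounds independently of the number of nodes. The buffer degree is at least $n_S/2$. Hence

$$r(\text{target})\longrightarrow\frac\alpha\chi=\frac{\alpha(M+wn_B)}{\alpha M+wn_B}\qquad\text{as }n_S\to\infty.\tag{9}$$

**Step 2: The funnel.** Assume $L\ge L_0$, where $L_0$ is a sufficiently large absolute constant. Put $c_1=1/(4160C_1^2)$, $c_2=1/(192\cdot3132\,C_1)$, and

$$J=\min\{d,\lfloor c_1L\rfloor\},\quad \ell=\lfloor c_1L/J\rfloor,\quad \kappa=\frac1{C_1\ell},\quad q=c_2\frac K\alpha e^{-\sigma/4}.$$

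Then $c_1L/2\le J\ell\le c_1L$, and either $\ell=1$ or $J=d$. Using $L\le t$ in the first case and $L^2\le td$ in the second, we obtain

$$\alpha J\ell^2\le c_1\sigma,\qquad \ell\le\alpha^{-1/2}.\tag{10}$$

It follows that $q\ge c_2(K/\alpha)^{3/4}\ge c_2(K/\alpha)^{1/4}\ell$. Since $L\le t\le(K/\alpha)^2$, a large $L_0$ ensures $q\ge4/\kappa$. Also, $\theta\le1/L$ gives $\cos\theta\ge e^{-\theta^2}\ge e^{-\kappa/2}$.

Scale the tree of Lemma 3 by $\theta$, and map it to $S^d$ by the exponential map at the base point. Orient it so that the sites of Step 1 lie on the image of the negative last axis. The reservoir then acts as level $-1$.

All locations lie within radius $\theta(C_1J\ell+4)\le1/4$. On this ball, the exponential map multiplies distances by factors between $4\sin(1/4)>0.98$ and $1$. So the adjacent locations are exactly those of the tree, those of Step 1, and the pair formed by the root and the reservoir.

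Place $m_k=\lceil\bar m_k\rceil$ honest nodes at each vertex of level $k$, where

$$\bar m_k=q\mu_ke^{-\kappa(R-k)}.$$

By (c), $\bar m_k\ge q/2\ge2/\kappa$, so $m_k\le e^{\kappa/2}\bar m_k$. Put $\omega=\lceil\sqrt\ell\,\rceil$ and $M=m=\omega m_0$. By (a) and $\kappa R\le d$,

$$M\ge c_2\frac K\alpha e^{-5d/4}J^{-1/2}(J\ell)^{d/2}\ge\frac K\alpha(c_3L)^{d/2}\tag{11}$$

for an absolute $c_3>0$ that does not depend on $L_0$. Taking $L_0\ge1/c_3$ ensures $K\le\alpha m$.

**Step 3: Transition probabilities.** From now on, $D,P,r,u$ refer to the attacked graph. Let $p_+$ and $p_-$ be the probabilities that a step increases or decreases the level.

Consider a node at level $0<k<R$.

- Its total weight to level $k+1$ is at least $e^{-\kappa/2}b_k\bar m_{k+1}=e^{3\kappa/2}\bar m_{k-1}$.
- Its total weight to level $k-1$ is at most $e^{\kappa/2}\bar m_{k-1}$.
- Its total weight to its own location is $m_k\le2e^{3\kappa/2}\bar m_{k-1}$, by (b).

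Thus $p_+\ge1/4$ and $p_-\le e^{-\kappa}p_+$, so $p_+-p_-\ge\kappa/8$.

At level $0$, (a) gives $m_1\ge m_0$, and so $p_+\ge1/(5\omega)$. A reservoir node has degree between $m$ and $3m$. It has $p_+\ge1/(6\omega)$, and it steps to $Z$ with probability at most $K/m\le\alpha$.

**Step 4: The score of the reservoir.** Define

$$\Delta_{-1}=24\alpha\omega,\qquad\Delta_k=520C_1\alpha\min\{\ell,R-k\}\quad(0\le k\le R),\qquad\psi_k=\sum_{i=k}^R\Delta_i .$$

Let $f=e^{-\psi_k}/(3132\,C_1q)$ on level $k\ge-1$, and $f=0$ elsewhere. We verify that $f-\beta Pf\le\alpha/D$, which is the hypothesis of (5). This is immediate where $f=0$. Elsewhere we use Jensen's inequality: if one step changes $\psi$ by at most $x$ on average, then $Pf\ge e^{-x}f$.

- *Reservoir.* Conditionally on not stepping to $Z$, the mean change is at most $-\Delta_{-1}/(6\omega)=-4\alpha$. Hence $\beta Pf\ge\beta^2e^{4\alpha}f\ge f$.
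- *Level $0$.* Since $\Delta_0\ge130\alpha\omega^2$, the mean change is at most $\Delta_{-1}-\Delta_0/(5\omega)\le-2\alpha$. Hence $\beta Pf\ge f$.
- *Levels $0<k\le R-\ell$.* The mean change is $-(p_+-p_-)\Delta_0\le-65\alpha$. Hence $\beta Pf\ge f$.
- *Levels $k>R-\ell$.* The mean change is at most $\Delta_{k-1}-\Delta_k=520C_1\alpha$. By (d), $D\le3\lceil q\rceil\le6q$. Hence $f-\beta Pf\le522C_1\alpha f\le\alpha/(6q)\le\alpha/D$.

By (10), $\psi_{-1}\le(R+1)\Delta_0\le1040C_1^2\alpha J\ell^2\le\sigma/4$. So, for all $n_B$ and $n_S$, (5) gives

$$u(\text{reservoir})\ge\frac{e^{-\sigma/4}}{3132\,C_1q}=\frac{192\alpha}K.\tag{12}$$

**Step 5: The targets are hidden.** An attack node $z$ has degree at most $3m$, so it steps to the reservoir with probability at least $1/6$. By (4) and (12), $u(z)\ge24\alpha/K$. The attack nodes therefore contribute $\beta wKu(z)\ge9\alpha$ to equation (4) at each target. Thus

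$$\Big(1-\frac{\beta M}{M+wn_B+wK}\Big)\,r(\text{target})\ge10\alpha .$$

The factor in parentheses is at most $\chi+K/M\le2\chi$. So the targets score at least $5\alpha/\chi$ after the attack.

The limit $\alpha/\chi$ in (9) equals $1$ at $n_B=0$ and tends to $\alpha$ as $n_B\to\infty$. Since $\alpha M\ge1$, increasing $n_B$ by one divides it by at most $2$. We can therefore choose $n_B\ge1$ with $\tau/4\le\alpha/\chi<\tau/2$. For large $n_S$, all $M$ targets score below $\tau/2$ before the attack and above $\tau$ after it. With (11), this settles the case $L\ge L_0$.

**Step 6: Bounded $L$.** Use Step 1 alone, with $m=\lfloor K/(20\alpha)\rfloor$ and $M=\lfloor m/40\rfloor=\lfloor K/(800\alpha)\rfloor$. We may assume $M\ge1$. Put $f_0=\alpha/(0.35K)$. Let $f$ equal $f_0$ on the reservoir, $0.95f_0$ on $Z$, and $0$ elsewhere. After the attack, the values of $(D-\beta W)f$ on the reservoir and on $Z$ are, respectively,

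$$f_0\big[\alpha(m+wK)+0.05\beta wK\big]\le0.35Kf_0=\alpha,$$

$$f_0\big[0.95\alpha(wm+K)+w(0.95M-0.05\beta m)\big]\le0.3Kf_0\le\alpha .$$

By (5) and (4), each target now scores at least $\alpha+0.95\beta wKf_0>2.5\alpha$. By (9), we can choose $n_B$ and then $n_S$ so that its initial score is below $1.25\alpha$. Thus $H\ge\lfloor K/(800\alpha)\rfloor$ for all parameters. Taking $c=\min\{c_3,1/(800^2L_0)\}$ completes the proof. ∎

All angle and score comparisons in these constructions are strict. Repeated feature vectors can therefore be perturbed to distinct ones.

## VIII. Consequences

### A. Effect of the restart rate

If $\theta\le\sqrt\alpha$, then $\alpha^{-1/2}\le L\le d\alpha^{-1/2}$. For fixed $d$ and all sufficiently small $\alpha$, (2) becomes

$$H=\Theta_d\big(K\alpha^{-1-d/4}\big),$$

already for $K=1$. By Theorem 3, hiding the same targets in the graph space requires $\Omega_d(K\alpha^{-d/4})$ edge edits.

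### B. Effect of collusion

Fix $\alpha$, and let $\theta\le1/d$. For $K=1$, the quantity $L$ is bounded, so one attack node hides $2^{O(d)}$ anomalies. For $K$ between a sufficiently large constant and $e^d$, we have $L=\Theta(\log K)$, and

$$H=K\cdot\Theta(\log K)^{d/2}.$$

The capacity per attack node thus grows with the size of the coalition, until it saturates at $\Theta(d)^{d/2}$.

### C. Effect of intrinsic dimension

The bound (7) and Lemma 2 involve only the honest data. If their packing numbers satisfy $N(k)\le N_0(2k+1)^p$, then $K$ attack nodes hide at most

$$72K\Big(1+\frac{9N_0}\alpha\Big(\frac{3p}{\sqrt\alpha}\Big)^{p/2}\Big)$$

anomalies. This holds in every ambient dimension, even if the attack nodes leave the data manifold.

### D. The largest PageRank

**Corollary 1.** *Let $L_\infty=\min\{d/\sqrt\alpha,1/\theta\}$. The supremum of $r(v)$ over all datasets in $S^d$ and all nodes lies between $(cL_\infty)^{d/2}$ and $(CL_\infty)^{d/2}$, for absolute constants $c,C>0$.*

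*Proof.* For the upper bound, combine $r\le\alpha(1+\Phi_\infty)$ with Lemma 2 and with (8), whose proof also applies to $T=\infty$.

For the lower bound, take $K\ge e^d$, so that $L=L_\infty$. If $L\ge L_0$, then (11) and (12) give a reservoir score of at least $192\alpha m/K\ge(cL)^{d/2}$. Otherwise $(cL)^{d/2}\le1$, which is the average score. ∎

## IX. Conclusion

We determined how many anomalies a feature-space attack can hide from RWAD, up to rounding and an absolute constant in the base of the power $d/2$. The geometry of the feature space makes this number independent of the size of the dataset. It still allows an amplification that edge edits lack.

Two limitations remain. Our bounds differ by a factor $2^{O(d)}$, so they do not determine the exponential rate in $d$ at a fixed threshold, such as the values $\epsilon=0.5$ and $\epsilon=0.8$ used in [1]. The extremal datasets are also synthetic, and we have not measured the certificate of Theorem 1 on real data.
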